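# GENERALISABILITY OF MAXIMUM LIKELIHOOD ESTIMATION FOR MIXTURES UNDER A LOG-SOBOLEV INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note bounds the uniform gap between the sample and the expected log-likelihood of $k$-component mixtures, when the data distribution satisfies a log-Sobolev inequality. Counting parameters suggests that the gap grows like $\sqrt k$. We show that it can grow strictly more slowly. Consider Gaussian mixtures on $\mathbb R^d$ whose precision matrices have spectrum in a fixed nondegenerate interval and whose means have norm at most $\sqrt d$. For $m$ centred samples with bounded log-Sobolev constant, the expected gap is
$$O\left(\sqrt{\frac{k\,d^3\log\log k}{m\log k}}\right),$$
provided that $3\le k\le e^{cd}$ and $m$ is at least of order $kd^2\log\log k$. For standard Gaussian data we prove a matching lower bound in the same range. We also show that sub-Gaussian tails alone cannot give this rate. The upper bound follows from a theorem for general smooth component classes, whose main step is that a quarter of the components can always be dropped at a small cost.

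## 1. Background

Given independent samples $X_1,\dots,X_m$ from a density $p$ on $\mathbb R^d$, write $\mathbb E_mf=\frac1m\sum_if(X_i)$ and $\mathbb Ef=\mathbb E_{X\sim p}f(X)$. Maximum likelihood estimation returns a maximiser $h^*$ of $\mathbb E_m\log h$ over a hypothesis class $\mathcal H$. Its generalisability is controlled by
$$\Delta_m=\sup_{h\in\mathcal H}\big|\mathbb E\log h-\mathbb E_m\log h\big|,\tag{1.1}$$
since $\mathrm{KL}[p\|h^*]\le\inf_{h\in\mathcal H}\mathrm{KL}[p\|h]+2\Delta_m$.

A programme for bounding (1.1), despite the unboundedness of the logarithm, is set out in [Lee et al., 2021]. Theorem 5.2 there reduces the gap to a Rademacher complexity. Theorem 6.1 gives concentration for standard Gaussian $p$ in terms of an envelope of $\|\nabla\log h\|$. Theorem 8.11 constructs a cover for Gaussian mixtures. The resulting bound, Theorem 8.12, is left blank. With Massart's lemma, that cover gives about $\sqrt{kd^5/m}$ for standard Gaussian data, up to logarithms.

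Other earlier work is as follows. Gaussian mixtures with bounded spectrum are treated in [Telgarsky and Dasgupta, 2013], with rate $m^{-1/2+3/q}$ under $q\ge8$ moments. The best dependence on $k$ that we know of comes from maxima of $k$ linear functions on a unit ball and from $k$-means. There [Appert and Catoni, 2021] obtained $\log(m/k)\sqrt{k\log k/m}$; see also [Attias and Kontorovich, 2024]. The factor $\log(m/k)$ was removed in [arXiv:2612.45100, Proposition 5.1]. In high dimension, no distribution-free bound for $k$-means can go below $\sqrt{k/m}$ [Bartlett et al., 1998].

The log-density of a Gaussian mixture is a soft maximum of $k$ affine functions of $(x,xx^T)$, with coefficients of norm about $\sqrt d$ and features of norm about $d$. The best of the rates above therefore corresponds to $\sqrt{kd^3\log k/m}$ in our problem.

We prove that for standard Gaussian data the true order is
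$$\mathbb E\Delta_m\asymp\sqrt{\frac{k\,d^3\,\Lambda(k)}{m\log(ek)}},\qquad\Lambda(k)=\log(3\log(ek)).\tag{1.2}$$
This holds when the spectral interval is fixed and nondegenerate, the means have norm at most $\sqrt d$, $k\le e^{cd}$ and $m\ge kd^2\Lambda(k)$ (Theorem 6.4). It is smaller than the distribution-free rate by a factor of order $\log k/\sqrt{\log\log k}$.

The upper bound extends to every $p$ with a log-Sobolev inequality and to general smooth components (Theorem 4.3). For such $p$ and mixture classes, this addresses Problems 3–5 of [Lee et al., 2021]. Our assumption on $p$ is weaker than that of their Theorem 6.1, but stronger than the tail bound of their Section 8. Proposition 6.6 shows that a tail bound would not be enough.

Several ideas come from elsewhere. Isoperimetry was used for generalisation bounds in [Bubeck and Sellke, 2021]. The scale $1/\sqrt{\log k}$ is familiar from superconcentration [Chatterjee, 2014] and anti-concentration [Chernozhukov et al., 2015] of Gaussian maxima. The leave-one-out count in Section 3 is a soft version of the sampling lemma of [Gärtner and Welzl, 2001]. To our knowledge, Theorem 3.2, its use for chaining over the number of components, and the rate (1.2) are new.

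## 2. Setup

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|u\|_q$ for the $L^q(p)$ norm, and $\|u\|_\psi=\sup_{q\ge2}\|u\|_q/q$.

**Definition 2.1 (Log-Sobolev Inequality).** The density $p$ satisfies $\mathrm{LSI}(\sigma)$ if every locally Lipschitz $u\in L^2(p)$ obeys
$$\mathbb E\Big[u^2\log\frac{u^2}{\mathbb Eu^2}\Big]\le2\sigma^2\,\mathbb E\|\nabla u\|^2 .$$

*Remark 2.2.* The standard Gaussian satisfies $\mathrm{LSI}(1)$. Other examples are strongly log-concave densities and their bounded perturbations. Products keep the same $\sigma$ [Bakry et al., 2014, Chapter 5]. Gaussian location mixtures with means in a fixed ball also qualify, with $\sigma$ independent of $d$ [Chen et al., 2021].

**Definition 2.3 (Regular Component Class).** Let $\delta:\mathbb R^d\to[0,\infty)$ be $\beta$-Lipschitz, and let $D\ge1$ and $A\ge3$. A class $\mathcal V$ of $C^1$ functions is *$(\delta,D,A)$-regular* if the following hold.

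- $\|\nabla v\|\le\delta$ everywhere, for all $v\in\mathcal V$.
- For each $\eta\in(0,1]$ there is a subset of $\mathcal V$ of size at most $(A/\eta)^D$, called an $\eta$-net, such that every $v\in\mathcal V$ satisfies $\|\nabla v-\nabla v'\|\le\eta\delta$ everywhere for some $v'$ in it.

The associated mixture class is
$$\mathcal F_k=\Big\{\log\sum_{j=1}^ne^{v_j+b_j}\ \Big|\ 1\le n\le k,\ v_j\in\mathcal V,\ b_j\in\mathbb R\Big\}.$$

If $\mathcal V$ consists of log-densities, then $\mathcal F_k$ contains the log-densities of all their $k$-component mixtures, with no lower bound on the weights. Every $f\in\mathcal F_k$ satisfies $\|\nabla f\|\le\delta$.

Until the end of Section 4, $p$ satisfies $\mathrm{LSI}(\sigma)$ and $\mathcal V$ is $(\delta,D,A)$-regular. By changing the offsets $b_j$, we may assume that $\mathbb Ev=0$ for all $v\in\mathcal V$. For real $k\ge1$, put
$$L=\|\delta\|_2,\qquad\rho_k=\frac{\sigma L}{\sqrt{\log(ek)}}+\sigma^2\beta+1 .$$

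We recall the moment inequality of [Aida and Stroock, 1994]. Under $\mathrm{LSI}(\sigma)$, for locally Lipschitz $u$ and $q\ge2$,
$$\|u-\mathbb Eu\|_q\le\sigma\sqrt q\,\big\|\,\|\nabla u\|\,\big\|_q .$$
Applied to $\delta$, it gives $\|\delta\|_q\le L+\sigma\beta\sqrt q$. Hence $\|\nabla u\|\le\eta\delta$ implies
$$\|u-\mathbb Eu\|_q\le\eta\big(\sigma L\sqrt q+\sigma^2\beta q\big),\qquad\|u-\mathbb Eu\|_\psi\le\eta\rho_1 .\tag{2.1}$$
Bounding the $L^q$ norm of a maximum by its $L^{q+\log n}$ norm also gives
$$\Big\|\max_{j\le n}|u_j|\Big\|_\psi\le e\log(en)\max_{j\le n}\|u_j\|_\psi .\tag{2.2}$$

## 3. Dropping Components using a Faber-Krahn Type Inequality

We start from a standard consequence of Definition 2.1.

**Lemma 3.1.** *If $u\in L^2(p)$ is locally Lipschitz and $\mathbb P(u\ne0)\le\alpha$, then $\log(1/\alpha)\,\mathbb Eu^2\le2\sigma^2\,\mathbb E\|\nabla u\|^2$.*

*Proof.* We may assume $\mathbb Eu^2>0$. The density $u^2p/\mathbb Eu^2$ is carried by a set of $p$-measure at most $\alpha$. By Jensen's inequality, its KL divergence from $p$ is at least $\log(1/\alpha)$. Now apply Definition 2.1. □

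In a mixture with many components, most of them dominate only on small sets. The lemma says that they cannot dominate there by much. This leads to the following theorem.

**Theorem 3.2.** *Let $n\ge2$ and $\ell_j=v_j+b_j$ for $j\in[n]$, where $v_j\in\mathcal V$ and $b_j\in\mathbb R$. For nonempty $S\subseteq[n]$ let $f_S=\log\sum_{j\in S}e^{\ell_j}$, and let $f=f_{[n]}$. Then there is an $S$ with $|S|\le3n/4$ and*
$$\|f-f_S-\mathbb E(f-f_S)\|_\psi\le C\rho_n .$$

*Proof.* If $n<2000$, take $S=\{1\}$ and use (2.1) with $\eta=2$. So assume $n\ge2000$. For $j\notin S$ let $u_j=(\ell_j-f_S)_+$, and define
$$U=\max_{j\notin S}u_j,\qquad Q=\#\{j\notin S\mid u_j>0\},\qquad W=\sum_{j\notin S}\min(1,e^{\ell_j-f_S}).$$
Since $e^{\ell_j-f_S}=e^{u_j}\min(1,e^{\ell_j-f_S})$, we have
$$0\le f-f_S\le U+\log(1+W).\tag{3.1}$$

(1) *Choice of $S$.* Let $S$ contain the index $1$, and each other index independently with probability $1/2$. Fix $x$. Using $\min(1,r)\le2r/(1+r)$ and then flipping the membership of $j$, we get
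$$\mathbb E_SW\le2\sum_{j\ge2}\mathbb E_S\big[\mathbf 1_{j\notin S}\,e^{\ell_j-f_{S\cup\{j\}}}\big]=2\sum_{j\ge2}\mathbb E_S\big[\mathbf 1_{j\in S}\,e^{\ell_j-f_S}\big]\le2 .$$
If $Q\ge r$, then the indices of the $r$ largest values $\ell_j(x)$, with ties broken in a fixed way, all lie outside $S$. Hence $\mathbb P_S(Q\ge r)\le2^{-r}$ and $\mathbb E_SQ^2\le3$.

Also $|S|\le(n+1)/2$ with probability at least $1/2$. Integrating over $x$ and applying Markov's inequality twice, we find an $S$ with
$$|S|\le(n+1)/2,\qquad\mathbb EW\le10,\qquad\mathbb EQ^2\le15 .$$
We have $\sum_{j\notin S}\mathbb P(u_j>0)=\mathbb EQ\le\mathbb EW\le10$. So at most $10\sqrt n$ indices have $\mathbb P(u_j>0)>n^{-1/2}$. Add them to $S$. This can only decrease $W$, $Q$ and the remaining $u_j$. Now $|S|\le3n/4$, and $\mathbb P(u_j>0)\le n^{-1/2}$ for all $j\notin S$.

(2) *Moments of order $2\le q\le\log n$.* Almost everywhere, $\|\nabla u_j\|\le2\delta\,\mathbf 1_{u_j>0}$. Lemma 3.1 applied to $u_j^{q/2}$, followed by Hölder's inequality, gives
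$$\tfrac12\log n\cdot\mathbb Eu_j^q\le2\sigma^2q^2\,\mathbb E\big[u_j^{q-2}\delta^2\mathbf 1_{u_j>0}\big]\le2\sigma^2q^2\,(\mathbb Eu_j^q)^{1-2/q}\big(\mathbb E[\delta^q\mathbf 1_{u_j>0}]\big)^{2/q}.$$
Solving for $\mathbb Eu_j^q$ and summing over $j\notin S$, we obtain
$$\mathbb EU^q\le\Big(\frac{2\sigma q}{\sqrt{\log n}}\Big)^q\,\mathbb E[\delta^qQ]\le\sqrt{15}\,\Big(\frac{2\sigma q\,\|\delta\|_{2q}}{\sqrt{\log n}}\Big)^q .$$
Since $\|\delta\|_{2q}\le L+\sigma\beta\sqrt{2\log n}$, this gives $\|U\|_q\le Cq\rho_n$. From $\mathbb E(1+W)\le11$ we get $\|\log(1+W)\|_q\le Cq$. So (3.1) yields $\|f-f_S\|_q\le Cq\rho_n$, and centring costs a factor of at most $2$.

(3) *Moments of order $q>\log n$.* Here $\sqrt q\le q/\sqrt{\log n}$. So (2.1) with $\eta=2$ already bounds the $L^q$ norm of the centred difference by $Cq\rho_n$. □

## 4. Generalisation Bound using Chaining over the Number of Components

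Let $N_4(\mathcal G,\epsilon)$ and $N_\psi(\mathcal G,\epsilon)$ be the covering numbers of $\{g-\mathbb Eg\mid g\in\mathcal G\}$ in $\|\cdot\|_4$ and $\|\cdot\|_\psi$. Centres may lie outside the class. The suprema below are suprema of continuous functions of the sample, so they can be taken over countable subfamilies.

We recall Theorem 3.5 of [Dirksen, 2015], combined with the usual entropy bounds on the $\gamma$-functionals. Suppose that a process satisfies $\mathbb P(|Y_g-Y_{g'}|>\sqrt u\,d_2(g,g')+u\,d_1(g,g'))\le2e^{-u}$ for all $u>0$. Then
$$\mathbb E\sup_g|Y_g-Y_{g_0}|\le C\int_0^\infty\sqrt{\log N(d_2,\epsilon)}\,d\epsilon+C\int_0^\infty\log N(d_1,\epsilon)\,d\epsilon .$$

**Lemma 4.1.** *For $\mathcal G\subseteq\mathcal F_k$ and $g_0\in\mathcal G$,*
$$\mathbb E\sup_{g\in\mathcal G}|(\mathbb E_m-\mathbb E)(g-g_0)|\le\frac C{\sqrt m}\int_0^\infty\sqrt{\log N_4(\mathcal G,\epsilon)}\,d\epsilon+\frac Cm\int_0^\infty\log N_\psi(\mathcal G,\epsilon)\,d\epsilon .$$

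*Proof.* For centred $g$ and integers $r\ge3$, Cauchy-Schwarz gives
$$\mathbb E|g|^r\le\|g\|_4^2\,\|g\|_{2r-4}^{r-2}\le\tfrac{r!}2\,\|g\|_4^2\,(2e\|g\|_\psi)^{r-2}.$$
Bernstein's inequality then gives the required tail bound, with $d_2=\sqrt{2/m}\,\|\cdot\|_4$ and $d_1=(2e/m)\|\cdot\|_\psi$. □

Fix an integer $k\ge1$, and put
$$H=kD\log(A\log(ek)).$$
Let $\mathcal F_n^B$ consist of the members of $\mathcal F_n$ whose offsets satisfy $\max_jb_j-\min_jb_j\le B$. We first cover the parameter space directly.

**Lemma 4.2.** *Let $1\le n\le k$ and $0<\epsilon\le\rho_k$.*

*(1) $\log N_\psi(\mathcal F_n^B,\epsilon)\le Cn\big[\frac Hk\log\frac{e\rho_k}\epsilon+\log(2+\frac B\epsilon)\big]$.*

*(2) There are a number $B(\epsilon)$ and a function $e_\epsilon$ with*
$$\log\Big(2+\frac{B(\epsilon)}\epsilon\Big)\le C\Big[\frac Hk+\log\frac{\rho_k}\epsilon\Big],\qquad\|e_\epsilon\|_4\le\frac\epsilon4,$$
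*such that every $f\in\mathcal F_n$ satisfies $0\le\tilde f-f\le e_\epsilon$ for some $\tilde f\in\mathcal F_n^{B(\epsilon)}$.*

*(3) $\log N_4(\mathcal F_n,\epsilon)\le C\frac nkH\log\frac{e\rho_k}\epsilon$.*

*Proof.* Adding a constant to $f$ has no effect, so assume $\max_jb_j=0$. We use $1\le\rho_k\le\rho_1\le\rho_k\sqrt{\log(ek)}$ throughout.

(1) Replacing each $(v_j,b_j)$ by $(v_j',b_j')$ changes $f$ by at most $\max_j|v_j-v_j'|+\max_j|b_j-b_j'|$. By (2.1) and (2.2), it suffices to take $v_j'$ from an $\eta$-net with $\eta=c\epsilon/(\rho_1\log(ek))$, and $b_j'$ from a grid of mesh $c\epsilon$ in $[-B,0]$. Counting these choices gives the claim.

(2) Let $F=\sup_{v\in\mathcal V}|v|$. Write each $v$ as a telescoping sum along the $2^{-i}$-nets, $i\ge0$. The sum converges pointwise, because a centred $u$ with $\|\nabla u\|\le\eta\delta$ satisfies
$$|u(x)|\le\eta\,\mathbb E\big[\|x-X\|\,(\delta(x)+\beta\|x-X\|)\big].$$
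At level $i$ there are at most $(A2^i)^{2D}$ possible terms, each with gradient bounded by $3\cdot2^{-i}\delta$. So (2.1) and (2.2) give $\|F\|_\psi\le C\rho_1D\log A$.

Let $B=\log k+t$ with $t>0$, and obtain $\tilde f$ by raising every offset below $-B$ to $-B$. Since $f\ge-F$,
$$0\le\tilde f-f\le\log(1+e^{2F-t})\le\frac{1+12F^2}t .$$
For the last step, note that $\log(1+e^{y-t})$ is at most $e^{-t/2}\le1/t$ if $y\le t/2$. Otherwise it is at most $1+y\le2y(1+y)/t\le(1+3y^2)/t$.

Now take $t=C(\rho_1D\log A)^2/\epsilon$. Then $e_\epsilon=(1+12F^2)/t$ and $B(\epsilon)=\log k+t$ have the stated properties.

(3) Combine (2) with (1) at radius $\epsilon/8$, using $\|\cdot\|_4\le4\|\cdot\|_\psi$. □

We use this direct cover only up to radius $\rho_k$. At larger radii we first drop components.

**Theorem 4.3.** *Let $p$ satisfy $\mathrm{LSI}(\sigma)$, let $\mathcal V$ be $(\delta,D,A)$-regular, and let $Z=\sup_{f\in\mathcal F_k}|\mathbb Ef-\mathbb E_mf|$. Then for all $k,m\ge1$,*
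$$\mathbb EZ\le C\Big(\frac{\sigma L}{\sqrt{\log(ek)}}+\sigma^2\beta+1\Big)\Big(\sqrt{\frac Hm}+\frac Hm\Big).$$
*Moreover, for every $t\ge1$, with probability at least $1-e^{-t}$,*
$$|Z-\mathbb EZ|\le C\Big(\sigma L\sqrt{\frac tm}+\frac{\sigma^2\beta t}m\Big).$$

*Proof.* (1) *Bounding the offsets.* Let $\epsilon_*=\rho_k\min(1,\sqrt{k/m})$, $B=B(\epsilon_*)$ and $\mathcal G=\mathcal F_k^B$. By Lemma 4.2(2), replacing $\mathcal F_k$ by $\mathcal G$ changes $\mathbb EZ$ by at most $2\mathbb Ee_{\epsilon_*}\le\rho_k\sqrt{k/m}$.

Put $H'=H+k\log_+(m/k)$. For $\epsilon\le\rho_k$ we have $\log(2+B/\epsilon)\le\log(2+B/\epsilon_*)+\log(\rho_k/\epsilon)$. So for $1\le n\le k$ and $\epsilon\le\rho_k$, Lemma 4.2 gives
$$\log N_4(\mathcal F_n^B,\epsilon)\le C\frac nkH\log\frac{e\rho_k}\epsilon,\qquad\log N_\psi(\mathcal F_n^B,\epsilon)\le C\frac nkH'\log\frac{e\rho_k}\epsilon .\tag{4.1}$$

(2) *Large radii.* Let $k_i=(3/4)^ik$, and let $I$ be the last index with $k_I\ge1$. For $i\le I$ we have $\log(ek)\le(1+i)\log(ek_i)$, and hence $\rho_{k_i}\le\sqrt{1+i}\,\rho_k$.

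Consider a member of $\mathcal F^B_{k_{i-1}}$ with $1\le i\le I$. If it has more than $k_i$ terms, Theorem 3.2 replaces it by a member of $\mathcal F_{k_i}^B$ at cost $C\rho_{k_i}$. The offset condition survives because terms are only removed.

By induction, every member of $\mathcal G$ is within $Ci^{3/2}\rho_k$ of $\mathcal F_{k_i}^B$ in both norms, after centring. Put $\epsilon_i=C_1(1+i)^{3/2}\rho_k$ for a large constant $C_1$. Then (4.1) at radius $\rho_k$ gives, for $i\le I$,
$$\log N_4(\mathcal G,\epsilon_i)\le C(3/4)^iH,\qquad\log N_\psi(\mathcal G,\epsilon_i)\le C(3/4)^iH'.\tag{4.2}$$
Furthermore, one ball of radius $\epsilon_I$ covers $\mathcal G$. This follows from (2.1) and $\rho_1\le2\rho_{k_I}\le2\sqrt{1+I}\,\rho_k$.

(3) *Summation.* Use (4.1) with $n=k$ for radii below $\epsilon_0$, and (4.2) on each interval $[\epsilon_i,\epsilon_{i+1}]$. The series $\sum_i(2+i)^{3/2}(3/4)^{i/2}$ converges. So the two integrals in Lemma 4.1 are at most $C\rho_k\sqrt H$ and $C\rho_kH'$.

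We have $H'/m\le H/m+\sqrt{k/m}$. By (2.1), a single function $g_0$ contributes at most $2\rho_1/\sqrt m\le2\rho_k\sqrt{k/m}$. Since $k\le H$, the bound on $\mathbb EZ$ follows.

(4) *Concentration.* As a function on $(\mathbb R^d)^m$, $Z$ is locally Lipschitz with $\|\nabla Z\|\le G/m$, where $G=(\sum_i\delta(x_i)^2)^{1/2}$. The function $G$ is $\beta$-Lipschitz and has $L^2$ norm $L\sqrt m$. The product measure satisfies $\mathrm{LSI}(\sigma)$, so the argument for (2.1) gives
$$\|Z-\mathbb EZ\|_q\le\sigma L\sqrt{q/m}+\sigma^2\beta q/m .$$
Apply Markov's inequality with $q=2t$. □

*Remark 4.4.* The theorem also covers $k$-means with centres in a ball of radius $R$. Take $\mathcal V=\{2s\langle\mu,\cdot\rangle\mid\|\mu\|\le R\}$, so that $\delta=2sR$, $\beta=0$, $D=d$ and $A=3$. Divide the bound by $s$ and let $s\to\infty$. The soft maxima converge uniformly to maxima. Hence, under $\mathrm{LSI}(\sigma)$ and for $m\ge kd\Lambda(k)$, empirical $k$-means over such centres has expected excess risk at most
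$$C\sigma R\sqrt{\frac{kd\,\Lambda(k)}{m\log(ek)}} .$$

## 5. Lower Bound using a Sudakov Type Inequality

We recall the main theorem of [Bednorz and Latała, 2014].

**Lemma 5.1.** *Let $t_1,\dots,t_N\in\mathbb R^m$ and $r=\mathbb E\max_i\langle s,t_i\rangle$, where $s$ is uniform on $\{-1,1\}^m$. One can write $t_i=t_i'+t_i''$ so that $\max_i\|t_i'\|_{\ell^1}\le Cr$ and $\mathbb E\max_i\langle G,t_i''\rangle\le Cr$, where $G$ is a standard Gaussian vector.*

It has the following routine consequence, which holds for any $p$.

**Lemma 5.2.** *Let $g_1,\dots,g_N$ be integrable, with $N\ge2$. Suppose that $\mathbb P(|g_i-g_j-a|>\epsilon)\ge1/2$ for all $i\ne j$ and all $a\in\mathbb R$. Then*
$$\mathbb E\max_i|\mathbb Eg_i-\mathbb E_mg_i|\ge c\,\epsilon\min\Big(1,\sqrt{\frac{\log N}m}\Big).$$

*Proof.* The left side is nonincreasing in $m$, by Jensen's inequality applied to leave-one-out averages. So we may assume $m\ge32\log N$.

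Let $t_i=(g_i(X_l)-\mathbb Eg_i)_{l\le m}$. By Hoeffding's inequality, with probability at least $1-N^2e^{-m/8}\ge1/2$, every two of these vectors differ by more than $\epsilon$ in at least $m/4$ coordinates. On this event apply Lemma 5.1.

If $Cr>\epsilon m/16$, then $r\ge c\epsilon\sqrt{m\log N}$. Otherwise the $t_i''$ are $\epsilon m/8$-separated in $\ell^1$, and hence $\epsilon\sqrt m/8$-separated in $\ell^2$. Sudakov's inequality for Gaussian processes then gives the same bound on $r$.

Finally, $r\ge0$ always, and symmetrisation gives $\mathbb Er\le2m\,\mathbb E\max_i|\mathbb Eg_i-\mathbb E_mg_i|$. □

## 6. Full Example - Log-Sobolev Concept + Gaussian Mixture Hypothesis

We now take the hypothesis class of Section 8 of [Lee et al., 2021].

- $\mathcal H$ consists of the densities $\sum_{j=1}^ka_j\,\mathcal N(\mu_j,K_j^{-1})$ with $a_j\ge0$ and $\sum_ja_j=1$.
- The means satisfy $\|\mu_j\|\le R$, and the eigenvalues of each $K_j$ lie in $[\lambda_{min},\lambda_{max}]$, where $0<\lambda_{min}<\lambda_{max}$.

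The upper bound will be a direct application of Theorem 4.3. For the lower bound, part 1 builds a large family of mixtures, and part 2 shows that they are separated in the sense of Lemma 5.2.

### 6.1. notations.

- $\bar\lambda=(\lambda_{max}+\lambda_{min})/2$ and $\gamma=(\lambda_{max}-\lambda_{min})/2$.
- $n$ is a block dimension, and $\tau=\sqrt{\log k}$. In parts 1 and 2 we assume
$$k\ge k_0,\qquad\tau^2\le c_0n,\tag{6.1}$$
where $k_0$ is a large absolute constant and $c_0\in(0,1)$ is small and depends only on $\gamma$.
- $\operatorname{dist}(U,V)=\|U-V\|_F/\sqrt n$ for $U,V$ in the orthogonal group $O(n)$.
- $y,z$ are independent standard Gaussian vectors in $\mathbb R^n$, with directions $\hat y,\hat z$.
- For a tuple $T=(U_1,\dots,U_k)\in O(n)^k$,
$$w_j=U_j^T\hat y,\qquad f_T(y,z)=\log\sum_{j=1}^ke^{\gamma y^TU_jz}.$$
Primed symbols refer to a second tuple $T'$.
- $\theta>0$ is defined by $\mathbb P(\langle w,\hat z\rangle\ge\theta)=8/k$ for a unit vector $w$.
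- $\phi$ and $\bar\Phi$ are the standard normal density and upper tail. They satisfy $\phi(t)\le(1+t_+)\bar\Phi(t)$.

### 6.2. part 1.

**Lemma 6.1.** *There is an absolute constant $\eta_0\in(0,1/3)$ such that the following hold for every $V\in O(n)$.*

*(1) If $U$ is Haar distributed and $\eta\le\eta_0$, then $\mathbb P(\operatorname{dist}(U,V)<\eta)\le\eta^{n^2/8}$.*

*(2) If $U$ is Haar distributed, then $\mathbb P(\operatorname{dist}(U,V)<1)\le ne^{-n/8}$.*

*(3) If $U$ is fixed and $\operatorname{dist}(U,V)\ge\eta>0$, then $\mathbb P(\|(U-V)^T\hat y\|<\eta/2)\le Ce^{-c\eta^2n}$.*

*Proof.* (1) On this event, some $\lceil n/2\rceil$ columns of $U$ lie within $\sqrt2\eta$ of the corresponding columns of $V$. Fix such a set of columns and reveal them one at a time. Each is uniform on the unit sphere of a subspace of dimension at least $n/2$. It must fall in a cap of chordal radius $3\eta$, which has probability at most $(3\eta)^{n/2-1}$. The total probability is therefore at most $2^n(3\eta)^{(n/2-1)n/2}\le\eta^{n^2/8}$.

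(2) On this event, some diagonal entry of $U^TV$ exceeds $1/2$. Each such entry is a coordinate of a uniform unit vector.

(3) The function $\hat y\mapsto\|(U-V)^T\hat y\|$ is $2$-Lipschitz and has $L^2$ norm $\operatorname{dist}(U,V)$. Apply concentration on the sphere [Vershynin, 2018, Section 5.1]. □

Call $T$ *good* if its matrices are at pairwise distance at least $1$ and
$$\mathbb P\big(\max_j\langle w_j,\hat z\rangle<\theta\big)\le0.01 .$$
Say that $T$ is *$\eta$-far from* $T'$ if $\min_i\operatorname{dist}(U_j,U_i')\ge\eta$ for all but at most $k/1000$ indices $j$.

**Lemma 6.2.** *For $0<\eta\le\eta_0$, there is a sequence of at least $\exp(ckn^2\log(1/\eta))$ good tuples, each of which is $\eta$-far from all earlier ones.*

*Proof.* Let $T$ have independent Haar entries. The mean over $T$ of $\mathbb P(\max_j\langle w_j,\hat z\rangle<\theta)$ is $(1-8/k)^k\le e^{-8}$. By Markov's inequality, Lemma 6.1(2) and (6.1), $T$ is good with probability at least $1/2$.

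For fixed $T'$, Lemma 6.1(1) and (6.1) show that $T$ fails to be $\eta$-far from $T'$ with probability at most
$$2^k\big(k\eta^{n^2/8}\big)^{k/1000}\le\tfrac12\exp(-ckn^2\log(1/\eta)).$$
So a new tuple can be appended as long as the sequence is shorter than claimed. □

### 6.3. part 2.

The next lemma is the source of the factor $\log\log k$. The matrices need only move by $\tau^{-1/2}$, which tends to $0$, for the log-likelihood to change on the scale $\sqrt n/\tau$.

**Lemma 6.3.** *Let $\eta=\tau^{-1/2}$. If $T$ and $T'$ are good and $T$ is $\eta$-far from $T'$, then for every $a\in\mathbb R$,*
$$\mathbb P\big(|f_{T'}-f_T-a|>c\gamma\sqrt n/\tau\big)\ge1/2 .$$

*Proof.* Call $y$ *typical* if $\|y\|\ge\sqrt n/2$, and if $\|(U-V)^T\hat y\|\ge1/4$ for all matrices $U,V$ from the two tuples with $\operatorname{dist}(U,V)\ge1/2$. By Lemma 6.1(3) and (6.1), $y$ is typical with probability at least $0.99$. Fix a typical $y$, and put
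$$\kappa=\gamma\|y\|,\qquad\xi_j=\langle w_j,z\rangle,\qquad M=\max_j\xi_j,\qquad M'=\max_i\langle w_i',z\rangle .$$
By (6.1) we have $\kappa/32\ge6\tau+1$. Also $\mathbb P(M>2\tau)\le1/k\le0.01$.

For a given $j$, write $z=\xi_jw_j+z_\perp$. Let $w$ be a unit vector with $\|w-w_j\|\ge1/4$. With $z_\perp$ fixed, $\langle w-w_j,z\rangle$ is an affine function of $\xi_j$ with slope
$$\langle w,w_j\rangle-1=-\tfrac12\|w-w_j\|^2\le-\tfrac1{32}.\tag{6.2}$$
This applies to every $w_i$ with $i\ne j$. So there is a threshold $t_j=t_j(z_\perp)$ with
$$\{\xi_j=M\}=\{\xi_j\ge t_j\},\qquad M-\xi_j\ge\frac{(t_j-\xi_j)_+}{32},\qquad\sum_j\mathbb E\,\bar\Phi(t_j)=1 .\tag{6.3}$$
The last identity holds because ties have probability $0$.

(1) *The soft maximum is close to the maximum.* We have $f_T-\kappa M=\log\sum_je^{-\kappa(M-\xi_j)}\ge0$. If $t_j\le3\tau$, then $\phi(t_j-v)\le\phi(t_j)e^{3\tau v}$ for $v\ge0$, and so
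$$\mathbb E\big[e^{-\kappa(M-\xi_j)}\mid z_\perp\big]\le\bar\Phi(t_j)+\frac{\phi(t_j)}{\kappa/32-3\tau}\le2\bar\Phi(t_j).$$
If $t_j>3\tau$ and $M\le2\tau$, the $j$-th term is at most $e^{-\kappa\tau/32}\le1/k$.

By (6.3), it follows that $\mathbb E[\mathbf 1_{M\le2\tau}\,e^{f_T-\kappa M}]\le3$. The same holds for $T'$. By Markov's inequality and $\log300<6$, outside an event of probability $0.04$ we have
$$M\le2\tau,\qquad|f_{T'}-f_T-\kappa(M'-M)|\le6 .\tag{6.4}$$

It remains to show that $M'-M$ is unlikely to lie in the interval $J=[a/\kappa-\epsilon,\,a/\kappa+\epsilon]$, where $\epsilon=10^{-5}/\tau$. On $\{\xi_j=M\}$ we have $M'-M=\max_i\langle w_i'-w_j,z\rangle$. We split the indices $i$ into two groups.

(2) *Distant components.* Let $G_j$ be the maximum of $\langle w_i'-w_j,z\rangle$ over those $i$ with $\|w_i'-w_j\|\ge1/4$. Given $z_\perp$, (6.2) shows that $G_j\in J$ confines $\xi_j$ to an interval of length at most $64\epsilon$. On $[t_j,2\tau]$ the density $\phi$ is at most $(1+2\tau)\bar\Phi(t_j)$. By (6.3),
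$$\sum_j\mathbb P(\xi_j=M\le2\tau,\ G_j\in J)\le64\epsilon(1+2\tau)\le0.01 .$$

(3) *The nearby component.* Since $T'$ is good, at most one index $i(j)$ has $\operatorname{dist}(U'_{i(j)},U_j)<1/2$. This index does not depend on $y$. As $y$ is typical, it is the only index that (2) can omit. Suppose that it is omitted, and write $w'=w'_{i(j)}$.

Discard the events $\|z\|^2<n/2$ and $\max_j\langle w_j,\hat z\rangle<\theta$. Over $(y,z)$ they have total probability at most $0.02$. What remains of $\{\xi_j=M\le2\tau\}$ lies in
$$E_j=\{\langle w_j,\hat z\rangle\ge\theta,\ \|z_\perp\|^2\ge n/4\},$$
and $\mathbb P(E_j\mid y)\le8/k$.

The event $E_j$ depends only on $\xi_j$ and $\|z_\perp\|$. Given these, the direction of $z_\perp$ is uniform, and each of its coordinates has density at most $\sqrt n$. If $\eta/2\le\|w'-w_j\|<1/4$, the component of $w'$ orthogonal to $w_j$ has length at least $\eta/4$. In that case,
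$$\mathbb P\big(\langle w'-w_j,z\rangle\in J\mid y,E_j\big)\le\frac{2\epsilon\sqrt n}{(\eta/4)(\sqrt n/2)}=\frac{16\epsilon}\eta .$$

Now average over $y$. For all but $k/1000$ indices $j$, Lemma 6.1(3) bounds the probability of $\|w'-w_j\|<\eta/2$ by $Ce^{-c\eta^2n}$. Summing over $j$, the nearby components contribute at most
$$8\Big(\frac1{1000}+\frac{16\epsilon}\eta+Ce^{-c\eta^2n}\Big)\le0.02,$$
because $\epsilon/\eta\le10^{-5}$ and $\eta^2n\ge\tau$.

The exceptional events have total probability at most $0.1$. Outside them, (6.4) holds and $M'-M\notin J$. Hence
$$|f_{T'}-f_T-a|>\kappa\epsilon-6\ge\gamma\sqrt n\,\epsilon/4,$$
where the last step holds when $c_0$ is small enough. □

### 6.4. resulting bound.

**Theorem 6.4.** *Let $\Delta_m$ be the gap (1.1) for the class $\mathcal H$ above, and let $H_k=kd^2\Lambda(k)$.*

*(a) Let $p$ satisfy $\mathrm{LSI}(\sigma)$, and put $L_0=\lambda_{max}\big(R+(\mathbb E\|X\|^2)^{1/2}\big)$. For all $k,d,m\ge1$,*
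$$\mathbb E\Delta_m\le C\Big(\frac{\sigma L_0}{\sqrt{\log(ek)}}+\sigma^2\lambda_{max}+1\Big)\Big(\sqrt{\frac{H_k}m}+\frac{H_k}m\Big).$$
*For $t\ge1$, with probability at least $1-e^{-t}$,*
$$|\Delta_m-\mathbb E\Delta_m|\le C\Big(\sigma L_0\sqrt{\frac tm}+\frac{\sigma^2\lambda_{max}t}m\Big).$$

*(b) Let $p=\mathcal N(0,I_d)$ and $0\le R\le\sqrt d$. There are $c_*,C_*>0$, depending only on $\lambda_{min}$ and $\lambda_{max}$, such that whenever $\log k\le c_*d$ and $m\ge H_k$,*
$$c_*\sqrt{\frac{kd^3\Lambda(k)}{m\log(ek)}}\le\mathbb E\Delta_m\le C_*\sqrt{\frac{kd^3\Lambda(k)}{m\log(ek)}} .$$

*Proof.* (a) A component log-density has gradient $-Kx+K\mu$. Take $\delta(x)=\lambda_{max}(\|x\|+R)$, so that $\beta=\lambda_{max}$ and $L\le L_0$. The pairs $(K,K\mu)$ lie in the unit ball of the norm
$$(K,u)\mapsto\max\Big(\frac{\|K\|_{op}}{\lambda_{max}},\frac{\|u\|}{\lambda_{max}R}\Big)$$
on a space of dimension at most $2d^2$. If $R=0$, omit the second coordinate. By comparing volumes, a maximal $\eta$-separated set of such pairs has at most $(3/\eta)^{2d^2}$ elements. So the components are $(\delta,2d^2,3)$-regular, and Theorem 4.3 applies.

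(b) Take $c_*\le1$. The upper bound follows from (a), since $\sigma=1$, $L_0\le2\lambda_{max}\sqrt d$ and $\log(ek)\le2d$.

For the lower bound, first let $k\ge k_0$ and $n=\lfloor d/2\rfloor$. Then (6.1) holds if $c_*$ is small. Let $y,z$ be the first two blocks of $n$ coordinates of $x$. For $U\in O(n)$ define the symmetric matrix $K_U$ by
$$-\tfrac12x^TK_Ux=-\tfrac12\bar\lambda\|x\|^2+\gamma\,y^TUz .$$
Its eigenvalues lie in $\{\lambda_{min},\bar\lambda,\lambda_{max}\}$, and its determinant does not depend on $U$. Hence $h_T=\frac1k\sum_j\mathcal N(0,K_{U_j}^{-1})$ belongs to $\mathcal H$, and $\log h_{T'}-\log h_T=f_{T'}-f_T$. Lemmas 6.2, 6.3 and 5.2 give
$$\mathbb E\Delta_m\ge\frac{c\gamma\sqrt n}\tau\min\Big(1,\sqrt{\frac{kn^2\log\tau}m}\Big).$$
Since $\log\tau\asymp\Lambda(k)$ and $m\ge H_k$, this is the claim.

For $k<k_0$ it suffices to use one component. Let $\Sigma=\mathbb E_m[xx^T]-I$. Compare the precision matrices $\bar\lambda I\pm\gamma P$ for symmetric $P$ with $\|P\|_{op}\le1$. This gives $\Delta_m\ge\frac\gamma2\|\Sigma\|_{nuc}$. By Hölder's inequality,
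$$\frac{d(d+1)}m=\mathbb E\operatorname{tr}\Sigma^2\le\big(\mathbb E\|\Sigma\|_{nuc}\big)^{2/3}\big(d\,\mathbb E\|\Sigma\|_{op}^4\big)^{1/3}.$$
For $m\ge d$ we have $\mathbb E\|\Sigma\|_{op}^4\le C(d/m)^2$ [Vershynin, 2018, Theorem 4.6.1]. Thus $\mathbb E\Delta_m\ge c\gamma\sqrt{d^3/m}$, as required. □

*Remark 6.5.* A centred $p$ with $\mathrm{LSI}(\sigma)$ has $\mathbb E\|X\|^2\le\sigma^2d$. So the upper bound in (b) holds for every such $p$, with a constant that also depends on $\sigma$.

Also, $\mathbb E\Delta_m$ is nonincreasing in $m$. Take $p$, $R$ and $k$ as in (b), and let $\epsilon$ be below a constant depending only on $\lambda_{min},\lambda_{max}$. Then the least $m$ with $\mathbb E\Delta_m\le\epsilon$ is of order $kd^3\Lambda(k)/(\epsilon^2\log(ek))$.

Finally, we show that light tails cannot replace the log-Sobolev inequality.

**Proposition 6.6.** *There is a $c_*>0$, depending only on $\gamma$, with the following property. If $k_0\le k\le e^{c_*d}$, then there is a mixture $p$ of centred Gaussians, with covariance eigenvalues in $[1/3,3]$, such that $\mathbb E\Delta_m\ge c_*\sqrt{kd^3/m}$ for all $m\ge kd^2$.*

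*Proof.* Let $n=\lfloor d/4\rfloor$, so that (6.1) holds for small $c_*$. Fix a good tuple $(V_1,\dots,V_k)$. Let $p$ be the law of $(y_0,z_0,y,z)$, padded with independent standard Gaussian coordinates. Here $y_0,y,z,g$ are independent standard Gaussian vectors, $j$ is an independent uniform index, and $z_0=V_j^Ty_0+g$. Given $j$, the covariance eigenvalues are $1$ and $(3\pm\sqrt5)/2$.

For a tuple $T$, let $h_T\in\mathcal H$ be the equally weighted mixture whose components have exponents
$$-\tfrac12\bar\lambda\|x\|^2+\gamma\big(y_0^TV_iz_0+y^TU_iz\big),\qquad i\in[k].$$
Take the tuples from Lemma 6.2 with $\eta=\eta_0$, and fix two of them, $T$ and $T'$. For $i\ne j$,
$$y_0^T(V_j-V_i)z_0=\tfrac12\|(V_j-V_i)^Ty_0\|^2+y_0^T(V_j-V_i)g .$$
By Lemma 6.1(3), (6.1) and Gaussian tail bounds, the following hold together with probability at least $0.9$.

- The first term on the right is at least $n/32$ for every $i\ne j$.
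- All of $|y_0^TV_ig|$, $|y^TU_iz|$ and $|y^TU_i'z|$ are at most $4\tau\sqrt n$.
- $\|(U_j'-U_j)^Ty\|\ge\eta_0\sqrt n/4$.

On this event, in both mixtures the $j$-th exponent exceeds the others by at least $\gamma n/64\ge\log k$. So $\log h_{T'}-\log h_T$ is within $\log2$ of $\gamma y^T(U_j'-U_j)z$.

Given $(j,y)$, this last variable is Gaussian. Under the third condition, its standard deviation is at least $\gamma\eta_0\sqrt n/4$. For small $c_*$, the hypothesis of Lemma 5.2 therefore holds with $\epsilon=c\gamma\sqrt n$ and $\log N\ge ckn^2$. The claim follows. □

Our lower bounds concern the uniform gap (1.1), in the stated range of $k$ and $m$. We leave two questions open.

**Problem 1.** What is the order of $\mathbb E\Delta_m$ for Gaussian data when $m<kd^2\Lambda(k)$?

**Problem 2.** Is (1.2) also the worst-case order of the excess KL risk of $h^*$, over centred distributions with bounded log-Sobolev constant?
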